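# Feasible optimal weighting for linear inverse problems in an arbitrary basis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Florens and Sokullu (2024) derived the optimal weighting operator for Tikhonov regularization when the weight is diagonal in the singular basis of the forward operator. We ask whether the data can imitate the best of all weighting operators when the unknown function is described in an unrelated orthonormal basis. The benchmark is an oracle who knows the magnitudes of the coefficients, and the mean integrated square error (MISE) is averaged over their signs. We assume that the operator, the noise variance and a bound on the norm of the function are known, and that the noise is sub-Gaussian. We construct a weighting operator from one convex quadratic program. Its averaged MISE is at most a universal multiple of the oracle's MISE at a sample size reduced by a logarithmic factor, plus a term of order $1/n$ and a truncation term. The truncation term can be dropped if the whitened operator is Hilbert–Schmidt. No link, vaguelette or compatibility condition is needed. In general neither the logarithm nor the average over signs can be removed, and no estimator can imitate the oracle who chooses the penalty instead of the weight.

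**MSC2020 subject classifications:** Primary 62G05; secondary 45Q05, 62C20.

**Keywords and phrases:** Inverse problems, Tikhonov regularization, weighting operator, oracle inequality.

## 1. Introduction

We study the estimation of $\varphi$ from

$$\hat r=K\varphi+U, \tag{1}$$

where $K:\mathcal E\to\mathcal F$ is a known bounded operator between real separable Hilbert spaces. The noise $U$ has mean zero and variance $\Sigma/n$, with $\Sigma$ known and trace class. A bounded weighting operator $A$ on $\mathcal F$ and a parameter $\alpha>0$ define the Tikhonov estimator

$$\hat\varphi_{A,\alpha}=(\alpha I+K^*A^*AK)^{-1}K^*A^*A\,\hat r. \tag{2}$$

Florens and Sokullu (2024) show that the classical choice $A=\Sigma^{-1/2}$ does not minimize the MISE of (2). The best weight also involves the squared coefficients of $\varphi$, which they estimate in a first step. They further observe that weighting and penalizing are interchangeable. Both findings rest on their Assumption 1, under which the problem splits into scalar problems along the singular vectors of $K$.

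The basis in which $\varphi$ has a simple description is often unrelated to $K$ and $\Sigma$. The problem then does not split, and the oracle may use weights that mix all coordinates. *Can a weight computed from the data still do as well as the best weight?*

We show that it can, up to a logarithm. Fix any orthonormal basis, and let $R_n(\varphi)$ be the smallest MISE of (2) when the signs of the coefficients of $\varphi$ are averaged out. For sub-Gaussian noise and a known bound on $\|\varphi\|$, we construct a weight whose averaged MISE is at most

$$160\,R_{n/\ell}(\varphi)+164/n$$

plus a truncation term, where $\ell$ is logarithmic in $n$, the bound and the number of retained coefficients. If $\Sigma^{-1/2}K$ is Hilbert–Schmidt, the truncation term can be dropped and $\ell=O(\log n)$, whatever the basis.

We also prove that the analogous statement for the best penalty is false for every estimator. Thus, outside the diagonal case, weighting and penalizing differ in a statistical sense: the first oracle can be imitated and the second, in general, cannot.

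This paper is related to the literature on oracle inequalities for inverse problems. Cavalier, Golubev, Picard and Tsybakov (2002) compete with filters in the singular basis. Donoho (1995) and Kalifa and Mallat (2003) threshold in a basis that must both represent $\varphi$ economically and nearly diagonalize the inverted noise. Cohen, Hoffmann and Reiß (2004) require an ellipticity condition tying the operator to the basis.

The closest work is Pensky (2016) and Abramovich, De Canditiis and Pensky (2018), who estimate $\varphi$ over a dictionary by means of inverse images of its elements. Their fast-rate bounds deteriorate with a compatibility constant or a smallest sparse eigenvalue of the dictionary. The dictionary that our problem calls for contains several regularized copies of each basis vector, and these copies can be exactly collinear. To our knowledge, no earlier inequality competes with all weighting operators for an arbitrary operator and basis.

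A second literature treats non-diagonal problems with a prior. Alberti et al. (2021) and Banert, Brauer, Lorenz and Tondji (2025) find optimal quadratic regularizers when the covariance of $\varphi$ is known or learned from training signals. Jia, Peng and Gao (2018) adapt to one regularity parameter. Here there is a single observation $\hat r$, and every coefficient has its own unknown size.

Section 2 defines the oracle. Section 3 presents the estimator, its oracle inequality and the limits of such inequalities. Section 4 gives two examples and Section 5 concludes. The proofs are in Appendix A.

## 2. The set-up

Let $(e_i)$ be an orthonormal basis of $\mathcal E$ and write $\theta_i=\langle\varphi,e_i\rangle$. We do not require $K$ to be injective. Our assumption on the noise is stronger than the second moments used by Florens and Sokullu (2024). It holds when $U$ is Gaussian.

**Assumption 1.** *For all $h\in\mathcal F$ and $x>0$,*
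$$\mathbb P\Big(|\langle h,U\rangle|>x\sqrt{\langle\Sigma h,h\rangle/n}\Big)\le 2e^{-x^2/2}.$$

The oracle of Florens and Sokullu sees $\varphi$ only through its squared coefficients. We give ours the same kind of information. Let $\varepsilon_i$ be independent uniform signs, independent of $U$, and put $\varphi^\varepsilon=\sum_i\varepsilon_i\theta_ie_i$. For an estimator $\tilde\varphi$ define

$$\overline{\mathrm{MISE}}(\tilde\varphi;\varphi)=\mathbb E_\varepsilon\,\mathbb E\,\|\tilde\varphi(K\varphi^\varepsilon+U)-\varphi^\varepsilon\|^2 .$$

For a linear estimator $T\hat r$ and a sample size $\nu>0$, this equals

$$\sum_i\theta_i^2\|(I-TK)e_i\|^2+\frac1\nu\,\mathrm{tr}(T\Sigma T^*). \tag{3}$$

The *oracle risk* $R_\nu(\varphi)$ is the infimum of (3) over all estimators (2) with nonrandom $A$ and $\alpha$. Note that $R_{n/\ell}\le\ell R_n$ for $\ell\ge1$. If $(e_i)$ is the singular basis and the weight is diagonal, the signs do not affect the MISE. In that basis $R_n$ is therefore at most the oracle risk of Florens and Sokullu.

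We compare $R_\nu$ with a sum of one-dimensional risks. For $t\ge0$ let

$$\omega_i(t,\nu)=\inf_{h\in\mathcal F}\Big\{t^2\|e_i-K^*h\|^2+\frac1\nu\langle\Sigma h,h\rangle\Big\},\qquad \Omega_\nu(\varphi)=\sum_i\omega_i(|\theta_i|,\nu). \tag{4}$$

The number $\omega_i(t,\nu)$ is the minimax linear risk for estimating $\theta_i$ over the ball of radius $t$; see Donoho (1994). It is nondecreasing in $t$, and $\omega_i(t,\nu)/t^2$ is nonincreasing and at most one. Hence it is continuous in $t$.

**Proposition 1.** *If $T$ is bounded and $TK$ is self-adjoint, then (3) is at least $\Omega_\nu(\varphi)$. In particular, $\Omega_\nu(\varphi)\le R_\nu(\varphi)$.*

The proposition also covers all estimators $\sum_k c_k\langle\hat r,v_k\rangle K^*v_k$ with finitely many nonrandom $c_k$ and $v_k$. These include shrinkage in the singular basis, in a wavelet–vaguelette system, and in any other orthonormal system with inverse images.

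We claim no novelty for this elementary bound. It is the counterpart of a lower bound in quantum hypothesis testing (Nussbaum and Szkoła, 2009), in the harmonic-mean form of Cheng and Liu (2026). That form suggested (4) to us. Our contribution is to attain $\Omega_\nu$ without knowing the $|\theta_i|$.

## 3. The feasible estimator

### 3.1. Construction

Choose a finite set $\mathcal J$ of $J\ge1$ indices and a number $B\ge1$, which will bound $\|\varphi\|$. Let $M$ be the smallest integer with $4^M\ge1+nJB^2$, and set

$$s_m=\frac{2^m}{\sqrt{nJ}}\quad(0\le m\le M),\qquad \ell=2\log(2nJMB^2),\qquad \nu=\frac n\ell .$$

The first step uses no data. For $i\in\mathcal J$ and $1\le m\le M$, define

$$b_{im}=\max\{t\in[0,B]:\ \omega_i(t,\nu)\le s_m^2-s_0^2\}, \tag{5}$$

and choose any $h_{im}\in\mathcal F$ such that

$$b_{im}^2\|e_i-K^*h_{im}\|^2+\frac1\nu\langle\Sigma h_{im},h_{im}\rangle\le s_m^2. \tag{6}$$

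Such an element exists because $s_0>0$. Since $\omega_i(t,\nu)\le t^2$, we have $b_{im}>0$ and $b_{iM}=B$.

In finite dimension with $\Sigma$ invertible, one may take
$$h_{im}=\big(KK^*+\Sigma/(\nu b_{im}^2)\big)^{-1}Ke_i.$$
Then $\langle h_{im},\hat r\rangle$ is the $i$th coefficient of (2) with $A=\Sigma^{-1/2}$ and $\alpha=1/(\nu b_{im}^2)$. Each coefficient thus receives its own ladder of regularization parameters.

For an array $a=(a_{im})\in\mathbb R^{JM}$ write

$$Ha=\sum_{i,m}a_{im}h_{im},\qquad Ga=K^*Ha,\qquad Xa=\sum_{i,m}a_{im}e_i,\qquad \Delta=X-G.$$

The second step computes the minimizer $\hat a$ (of least norm, if there are several) of

$$\frac12\|Ga\|^2-\langle Ha,\hat r\rangle+\frac12\|\Delta a\|^2+3\sum_{i,m}s_m|a_{im}|\quad\text{subject to }|a_{im}|\le b_{im}\text{ for all }i,m. \tag{7}$$

The feasible estimator is

$$\hat\varphi_f=c\,G\hat a,\qquad c=\min\{1,B/\|G\hat a\|\}. \tag{8}$$

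The first two terms of (7) and the weighted $\ell_1$ penalty are those of Pensky (2016), for the dictionary $(K^*h_{im})$. We add the box constraints and the term $\|\Delta a\|^2$. With the boxes and the geometric penalties, the effect of the noise can be bounded through the totals $\sum_m a_{im}$ alone. The two quadratic terms control these totals because $X=G+\Delta$. This mechanism takes the place of a compatibility condition.

**Proposition 2.** *For every $\alpha>0$ there is a finite-rank operator $\hat A$, computed from $\hat r$, such that $\hat\varphi_f=\hat\varphi_{\hat A,\alpha}$.*

So (8) is a weighted Tikhonov estimator in which the data-driven weight replaces the choice of $\alpha$. The formula for $\hat A$ is in Appendix A.2. It uses the representation of an $\ell_1$ penalty as an adaptive quadratic one (Grandvalet, 1998).

### 3.2. The oracle inequality

Write
$$\Omega^{\mathcal J}=\sum_{i\in\mathcal J}\omega_i(|\theta_i|,n/\ell),\qquad \tau^2=\sum_{i\notin\mathcal J}\theta_i^2 .$$

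**Theorem 1.** *Let Assumption 1 hold and let $\|\varphi\|\le B$. For every $K$, $\Sigma$, $(e_i)$ and $\mathcal J$ as above:*

*(i)*
$$\overline{\mathrm{MISE}}(\hat\varphi_f;\varphi)\le160\,\Omega^{\mathcal J}+\tau^2+\frac{164}n\le160\,R_{n/\ell}(\varphi)+\tau^2+\frac{164}n .$$

*(ii) For each $x>0$, outside a set of sign sequences of probability at most $e^{-x}$,*
$$\mathbb E\|\hat\varphi_f-\varphi^\varepsilon\|^2\le228(1+x)\Big(\Omega^{\mathcal J}+\frac1n\Big)+2\tau^2 ,$$
*where the data are generated by $\varphi^\varepsilon$ and the expectation is over $U$ only.*

*(iii) Suppose that $Ke_i=\lambda_i\psi_i$ and $\Sigma\psi_i=\sigma_i^2\psi_i$ for an orthonormal family $(\psi_i)$. Then $h_{im}$ can be chosen proportional to $\psi_i$. With this choice the bounds in (i) hold for $\mathbb E\|\hat\varphi_f-\varphi\|^2$ itself.*

The constants do not depend on the problem, and we have not tried to make them small. Apart from truncation, $J$ and $B$ enter the bound only through $\ell$, so both can be taken very large. The next assumption yields a choice of $\mathcal J$ that removes $\tau^2$.

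**Assumption 2.** *$\Sigma$ is injective, and $K=\Sigma^{1/2}\tilde K$ with $\tilde K$ bounded. With $\Gamma=\tilde K^*\tilde K$ and $\gamma_i=\langle\Gamma e_i,e_i\rangle$, we have $\sum_i\gamma_i^p<\infty$ for some $p>0$.*

If $\tilde K$ is Hilbert–Schmidt, this holds with $p=1$ for every basis. An instance is the instrumental regression model of Florens and Sokullu (2024, Section 4.1), with $K$ known and injective. There $\Sigma=\sigma^2K$, and $\Gamma=K/\sigma^2$ is trace class.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\|\varphi\|\le B$, and take $\mathcal J=\{1\}\cup\{i:nB^2\gamma_i>1\}$. Then*

$$\overline{\mathrm{MISE}}(\hat\varphi_f;\varphi)\le160\,\Omega_{n/\ell}(\varphi)+\frac{164}n\le160\,R_{n/\ell}(\varphi)+\frac{164}n,$$

*and $\ell=O(\log n)$ if $B$ grows at most polynomially in $n$. If, for some $\beta\in(0,1]$,*

$$Q=\sum_{i:\,\theta_i\neq0}|\theta_i|^{2(1-\beta)}\|\Gamma^{-\beta/2}e_i\|^2<\infty, \tag{9}$$

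*then $\overline{\mathrm{MISE}}(\hat\varphi_f;\varphi)\le160\,Q\,(\ell/n)^\beta+164/n$.*

In the setting of Theorem 1(iii), $\|\Gamma^{-\beta/2}e_i\|^2=(\sigma_i/\lambda_i)^{2\beta}$. Condition (9) is then the extended source condition of Florens and Sokullu, for the exponent $\beta$. The corollary gives their oracle rate $n^{-\beta}$ in any basis, up to the logarithm and on average over signs. The estimator uses neither $\beta$ nor $Q$.

### 3.3. What cannot be attained

Let $R^{\mathrm{pen}}_\nu(\varphi)$ be the infimum of (3) over the unweighted estimators $(L^*L+K^*K)^{-1}K^*\hat r$, where the penalty operator $L$ is free.

**Theorem 2.** *Let $n\ge7$. For each statement below there are a finite-dimensional problem, with $\Sigma=I$ and Gaussian noise, and a finite subset $\Phi$ of the unit ball, for which the statement holds.*

*(a) $R_n^{\mathrm{pen}}\le2/n$ on $\Phi$, but every estimator satisfies $\max_{\varphi\in\Phi}\overline{\mathrm{MISE}}(\tilde\varphi;\varphi)\ge1/8$.*

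*(b) $R_n\le2/\sqrt n$ on $\Phi$, but every estimator satisfies $\max_{\varphi\in\Phi}\mathbb E\|\tilde\varphi-\varphi\|^2\ge1/8$.*

*(c) The dimension is $n$ and $R_n\le1/n$ on $\Phi$, but every estimator satisfies $\max_{\varphi\in\Phi}\overline{\mathrm{MISE}}(\tilde\varphi;\varphi)\ge(\log n)/(16n)$.*

By (a), Theorem 1 has no analogue for penalties, even if the logarithm is replaced by $n^{1-\delta}$ with $\delta>0$. By (b), the average over signs cannot be dropped from Theorem 1(i). By (c), the order of $\ell$ cannot be improved in general. This last point is the phenomenon found by Donoho and Johnstone (1994), and we include it for completeness.

Rescaling $K$ and $\Sigma^{1/2}$ by a common factor leaves a problem unchanged. The examples for all $n$ can therefore be placed as blocks of a single problem with $K$ compact and $\Sigma$ trace class.

## 4. Examples

### 4.1. Deconvolution of a step function

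Let $\mathcal E=\mathcal F=L^2[0,1]$, and let $K$ and $\Sigma$ be periodic convolutions with positive eigenvalues. Suppose that $\Gamma$ has eigenvalue $(1+k)^{-2b}$ at frequency $k$, with $b>1/2$, and that the noise is Gaussian. Take the Haar basis, $B=1$, and $\varphi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. The nonzero squared Fourier coefficients of $\varphi$ are $8/(\pi k)^2$ for odd $k$.

The oracle of Florens and Sokullu works in the Fourier basis. Its risk has order

$$\sum_{k\text{ odd}}\min\{k^{-2},k^{2b}/n\}\asymp n^{-1/(2b+2)}.$$

Vaguelette thresholding in the Haar basis is unavailable. Indeed $\|\Gamma^{-1/2}\varphi\|=\infty$, so the only nonzero coefficient has no unbiased linear estimator with finite variance. On the other hand, formula (A.5) below gives

$$\Omega_\nu(\varphi)=\sum_{k\text{ odd}}\frac{8/(\pi k)^2}{1+\nu(1+k)^{-2b}}\asymp\nu^{-1/(2b)} .$$

Only one sign is averaged here, so Corollary 1 yields

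$$\mathbb E\|\hat\varphi_f-\varphi\|^2=O\big((\log n/n)^{1/(2b)}\big).$$

The feasible estimator improves on the infeasible diagonal one by a power of $n$.

### 4.2. Comparison with the Lasso

The ordinary Lasso does not satisfy Theorem 1. Take $\mathcal E=\mathcal F=\mathbb R^d$ with $d$ odd, $n=d^2$, and Gaussian noise with $\Sigma=I$. Let $u=d^{-1/2}\sum_ie_i$, $K=I-u\otimes u$ and $\varphi=u$.

Choosing $h=Ke_i$ in (4) gives $\Omega_\nu(u)\le1/d+d/\nu$. With $B=1$ and all indices retained, $\hat\varphi_f$ thus has averaged MISE $O(n^{-1/2}\log n)$.

Now let $f$ minimize $\|\hat r-Kf\|^2+\lambda\sum_i|f_i|$ for any $\lambda>0$, possibly data-dependent. Adding a multiple of $u$ to $f$ does not change the fit, so the median of the $f_i$ is zero. At most $(d-1)/2$ of the $f_i$ are therefore positive, and at most $(d-1)/2$ are negative. It follows that at least $|\sum_i\varepsilon_i|/2$ coordinates of $\varphi^\varepsilon$ are estimated with error at least $d^{-1/2}$. The averaged MISE of the Lasso is at least $\mathbb E|\sum_i\varepsilon_i|/(2d)$, which has order $n^{-1/4}$.

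## 5. Conclusion

With known operators, sub-Gaussian noise and a bound on $\|\varphi\|$, optimal weighting remains feasible when the basis describing $\varphi$ is unrelated to the operator. Up to truncation and a term of order $1/n$, the price is a constant factor and a logarithmic loss of sample size in the sign-averaged MISE. Optimal penalization has no such property.

Two questions remain open. The first is whether the result extends to an estimated $K$, as instrumental regression requires in practice. The second is whether the oracle who guards against the worst signs can be imitated at every $\varphi$. That oracle has a larger risk than ours, so Theorem 2(b) does not exclude this.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

Put $h_i=T^*e_i$. Self-adjointness gives $TKe_i=K^*T^*e_i=K^*h_i$. Also $\mathrm{tr}(T\Sigma T^*)=\sum_i\langle\Sigma h_i,h_i\rangle$. Hence (3) equals

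$$\sum_i\Big\{\theta_i^2\|e_i-K^*h_i\|^2+\frac1\nu\langle\Sigma h_i,h_i\rangle\Big\}\ge\Omega_\nu(\varphi).$$

For the estimator (2), $TK=I-\alpha(\alpha I+K^*A^*AK)^{-1}$, which is self-adjoint. □

### A.2. Proof of Proposition 2

If $\hat a=0$, take $\hat A=0$. Otherwise restrict $H$, $G$ and $\Delta$ to the coordinates where $\hat a_{im}\ne0$, and let

$$\xi=H^*\hat r-(G^*G+\Delta^*\Delta)\hat a .$$

Moving such a coordinate towards zero preserves the constraints in (7). Optimality therefore gives $\xi_{im}\,\mathrm{sign}(\hat a_{im})\ge3s_m>0$. So $\Lambda=\mathrm{diag}(\xi_{im}/\hat a_{im})$ is positive definite, and

$$(G^*G+\Delta^*\Delta+\Lambda)\hat a=H^*\hat r .$$

Since $0<c\le1$, the matrix $D=c^{-1}(G^*G+\Delta^*\Delta+\Lambda)-G^*G$ is positive definite. We have

$$\hat\varphi_f=G(G^*G+D)^{-1}H^*\hat r=(I+GD^{-1}G^*)^{-1}GD^{-1}H^*\hat r,$$

where the second equality follows from $(I+GD^{-1}G^*)G=GD^{-1}(G^*G+D)$. As $G=K^*H$, this is (2) with

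$$\hat A=(\alpha HD^{-1}H^*)^{1/2}. \qquad\square$$

### A.3. Proof of Theorem 1

*Step 1: the noise.* Let $\eta_{im}=\langle h_{im},U\rangle$, and let $\mathcal A$ be the event that $|\eta_{im}|\le s_m$ for all $i,m$. By (6), $\langle\Sigma h_{im},h_{im}\rangle/n\le s_m^2/\ell$. Assumption 1 and a union bound give

$$\mathbb P(\mathcal A^c)\le2JMe^{-\ell/2}=\frac1{nB^2}.$$

Both $\hat\varphi_f$ and $\varphi$ lie in the ball of radius $B$. Hence $\mathcal A^c$ contributes at most $4/n$ to the MISE. Moreover $\hat\varphi_f$ is the projection of $G\hat a$ on this ball, so $\|\hat\varphi_f-\varphi\|\le\|G\hat a-\varphi\|$.

*Step 2: a comparison array.* For $i\in\mathcal J$, let $m_i\ge1$ be the smallest $m$ with $b_{i1}+\dots+b_{im}\ge|\theta_i|$. It exists because $b_{iM}=B$. Define $a^0$ by filling the boxes in order:

$$a^0_{im}=\mathrm{sign}(\theta_i)\times\begin{cases}b_{im},&m<m_i,\\ |\theta_i|-\sum_{k<m_i}b_{ik},&m=m_i,\\ 0,&m>m_i.\end{cases}$$

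This array satisfies the constraints, and $Xa^0=\sum_{i\in\mathcal J}\theta_ie_i$. We claim that

$$s_{m_i}^2\le4\big\{\omega_i(|\theta_i|,\nu)+s_0^2\big\}.$$

For $m_i=1$ this holds because $s_1=2s_0$. For $m_i\ge2$ we have $b_{i,m_i-1}<|\theta_i|\le B$. The maximality in (5) then gives $\omega_i(|\theta_i|,\nu)>s_{m_i-1}^2-s_0^2$, which proves the claim. Summing over $i$ and using $Js_0^2=1/n$,

$$S^2:=\sum_{i\in\mathcal J}s_{m_i}^2\le4\Big(\Omega^{\mathcal J}+\frac1n\Big). \tag{A.1}$$

Next, write

$$\Delta a^0=\sum_{i\in\mathcal J}\mathrm{sign}(\theta_i)\,\rho_i,\qquad \rho_i=\sum_m|a^0_{im}|\,(e_i-K^*h_{im}).$$

The vector $\rho_i$ depends on $\varphi$ only through $|\theta_i|$, and it is zero if $\theta_i=0$. By (6), $\|\rho_i\|\le\sum_{m\le m_i}s_m\le2s_{m_i}$. Hence

$$\sum_{i\in\mathcal J}\|\rho_i\|^2\le4S^2. \tag{A.2}$$

*Step 3: only the totals matter.* We show that on $\mathcal A$, for every array $a$ satisfying the constraints and every $i\in\mathcal J$,

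$$\sum_m\Big\{\eta_{im}(a_{im}-a^0_{im})-3s_m(|a_{im}|-|a_{im}^0|)\Big\}\le4s_{m_i}\Big|\sum_m(a_{im}-a^0_{im})\Big|. \tag{A.3}$$

Drop the index $i$ and put $k=m_i$. After changing the signs of $a$, $a^0$ and $\eta$ together, we may assume that $a^0\ge0$. Let $\mu=\eta_k-3s_k$, so that $-4s_k\le\mu\le-2s_k$. It suffices to bound the $m$th term on the left of (A.3) by $\mu(a_m-a_m^0)$.

For $m\le k$ we have $|a_m|-|a_m^0|\ge a_m-a^0_m$, so the term is at most $(\eta_m-3s_m)(a_m-a^0_m)$. This settles the case $m=k$.

If $m<k$, then $a_m^0=b_m$, and therefore $a_m-a_m^0\le0$. In addition,
$$\eta_m-3s_m\ge-4s_m\ge-2s_k\ge\mu,$$
which gives the required bound.

If $m>k$, then $a_m^0=0$ and $|\eta_m-\mu|\le s_m+4s_k\le3s_m$. Therefore $\eta_ma_m-3s_m|a_m|\le\mu a_m$. This proves (A.3).

*Step 4: optimality of $\hat a$.* We now use the convexity argument familiar from Koltchinskii, Lounici and Tsybakov (2011). Define

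$$z(a)=(Ga-\varphi,\ \Delta a)\in\mathcal E\times\mathcal E,\qquad \Psi(a)=\sum_{i,m}\big(3s_m|a_{im}|-\eta_{im}a_{im}\big).$$

By (1), the criterion in (7) equals $\frac12\|z(a)\|^2+\Psi(a)-\frac12\|\varphi\|^2$. Write $\hat z=z(\hat a)$ and $z^0=z(a^0)$. Compare $\hat a$ with $(1-t)\hat a+ta^0$, use the convexity of $\Psi$, and let $t\downarrow0$. This gives

$$\langle\hat z,\hat z-z^0\rangle\le\Psi(a^0)-\Psi(\hat a).$$

On $\mathcal A$, inequality (A.3), the Cauchy–Schwarz inequality and the orthonormality of $(e_i)$ bound the right side by $4S\|X(\hat a-a^0)\|$. Since $X=G+\Delta$, we have $\|X(\hat a-a^0)\|\le\sqrt2\,\|\hat z-z^0\|$. Using the identity
$$2\langle\hat z,\hat z-z^0\rangle=\|\hat z\|^2-\|z^0\|^2+\|\hat z-z^0\|^2,$$
we obtain

$$\|\hat z\|^2\le\|z^0\|^2+8\sqrt2\,S\|\hat z-z^0\|-\|\hat z-z^0\|^2\le\|z^0\|^2+32S^2 .$$

Finally, $Ga^0-\varphi=-\Delta a^0-\sum_{i\notin\mathcal J}\theta_ie_i$. Together with Step 1, this shows that for every $\varphi$ with $\|\varphi\|\le B$,

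$$\mathbb E\|\hat\varphi_f-\varphi\|^2\le\Big\|\Delta a^0+\sum_{i\notin\mathcal J}\theta_ie_i\Big\|^2+\|\Delta a^0\|^2+32S^2+\frac4n. \tag{A.4}$$

*Step 5: the signs.* Apply (A.4) to $\varphi^\varepsilon$. The quantities $S$ and $\rho_i$ are unchanged, and $\Delta a^0$ becomes

$$Z=\sum_{i\in\mathcal J}\varepsilon_i\,\mathrm{sign}(\theta_i)\rho_i.$$

Cross terms vanish on averaging over $\varepsilon$. By (A.2),

$$\overline{\mathrm{MISE}}(\hat\varphi_f;\varphi)\le2\sum_{i\in\mathcal J}\|\rho_i\|^2+\tau^2+32S^2+\frac4n\le40S^2+\tau^2+\frac4n .$$

Part (i) follows from (A.1) and Proposition 1.

For (ii), we have $\mathbb E_\varepsilon\|Z\|\le2S$, and changing $\varepsilon_i$ changes $\|Z\|$ by at most $2\|\rho_i\|$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb P\big(\|Z\|>\mathbb E_\varepsilon\|Z\|+y\big)\le\exp\Big(-\frac{y^2}{2\sum_i\|\rho_i\|^2}\Big)\le\exp\Big(-\frac{y^2}{8S^2}\Big).$$

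Take $y=2S\sqrt{2x}$. With probability at least $1-e^{-x}$, we then have $\|Z\|^2\le8S^2(1+2x)$. On this set the right side of (A.4) is at most

$$3\|Z\|^2+2\tau^2+32S^2+\frac4n\le(56+48x)S^2+2\tau^2+\frac4n,$$

and (A.1) yields (ii).

For (iii), note that $K^*\psi_i=\lambda_ie_i$. For every $h$,

$$\|e_i-K^*h\|\ge|1-\lambda_i\langle h,\psi_i\rangle|,\qquad \langle\Sigma h,h\rangle\ge\sigma_i^2\langle h,\psi_i\rangle^2,$$

with equality when $h$ is proportional to $\psi_i$. So replacing $h_{im}$ by $\langle h_{im},\psi_i\rangle\psi_i$ preserves (6). Each $\rho_i$ is then proportional to $e_i$, and the cross terms in (A.4) vanish without averaging. □

### A.4. Proof of Corollary 1

We have $K^*h=\tilde K^*y$ and $\langle\Sigma h,h\rangle=\|y\|^2$, where $y=\Sigma^{1/2}h$ ranges over a dense subspace of $\mathcal F$. Minimizing the quadratic form in (4) over $y$ gives

$$\omega_i(t,\nu)=t^2\big\langle(I+\nu t^2\Gamma)^{-1}e_i,e_i\big\rangle. \tag{A.5}$$

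Jensen's inequality for the spectral measure of $\Gamma$ at $e_i$ shows that $\omega_i(t,\nu)\ge t^2/(1+\nu t^2\gamma_i)$. Since $\ell\ge1$, every $i\notin\mathcal J$ satisfies $\nu\theta_i^2\gamma_i\le nB^2\gamma_i\le1$. Thus

$$\tau^2\le2\sum_{i\notin\mathcal J}\omega_i(|\theta_i|,\nu).$$

The first assertion now follows from Theorem 1(i) and Proposition 1. The order of $\ell$ follows from $J\le1+(nB^2)^p\sum_i\gamma_i^p$. Finally, $1/(1+v)\le v^{-\beta}$ for $v>0$, so (A.5) gives $\Omega_\nu(\varphi)\le\nu^{-\beta}Q$. □

### A.5. Proof of Theorem 2

We use a standard two-point bound; see Tsybakov (2009, Chapter 2). Let $P_0$ and $P_1$ be the laws of $\hat r$ under $\varphi_0$ and $\varphi_1$. Their Kullback–Leibler divergence is $\kappa=n\|K(\varphi_0-\varphi_1)\|^2/2$. Any $f$ satisfies
$$\|f-\varphi_0\|^2+\|f-\varphi_1\|^2\ge\tfrac12\|\varphi_0-\varphi_1\|^2.$$
Integrating against $\min(dP_0,dP_1)$ and applying Pinsker's inequality gives

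$$\mathbb E_0\|\tilde\varphi-\varphi_0\|^2+\mathbb E_1\|\tilde\varphi-\varphi_1\|^2\ge\frac12\|\varphi_0-\varphi_1\|^2\Big(1-\sqrt{\kappa/2}\Big). \tag{A.6}$$

*(a)* On $\mathbb R^2$, let $K$ have eigenvalue $1$ along $e_1+e_2$ and eigenvalue $n^{-1/2}$ along $e_1-e_2$. Take $\Phi=\{e_1,e_2\}$.

For $\varphi=e_k$, choose $L=t(I-e_k\otimes e_k)$ and let $t\to\infty$. The estimator tends to $e_k\langle Ke_k,\hat r\rangle/\|Ke_k\|^2$, whose risk at $\pm e_k$ is $1/(n\|Ke_k\|^2)\le2/n$.

For each of the pairs $(e_1,e_2)$ and $(-e_1,-e_2)$ we have $\kappa=1$, so the right side of (A.6) is $1-2^{-1/2}>1/4$. Averaging the two inequalities gives

$$\overline{\mathrm{MISE}}(\tilde\varphi;e_1)+\overline{\mathrm{MISE}}(\tilde\varphi;e_2)>\frac14.$$

*(b)* Let $d=\lceil\sqrt n\rceil$, $u=d^{-1/2}\sum_{i\le d}e_i$ and $\Pi=I-u\otimes u$. Take $K=\Pi+n^{-1/2}u\otimes u$ and $\Phi=\{0,u\}$.

Clearly $R_n(0)=0$. With $A=t\Pi$, $\alpha=1$ and $t\to\infty$, the estimator (2) tends to $\Pi\hat r$. By (3),

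$$R_n(u)\le\frac1d+\frac{d-1}n\le\frac2{\sqrt n}.$$

For the pair $(0,u)$ we have $\kappa=1/2$, and the right side of (A.6) equals $1/4$.

*(c)* Let $K=I$ on $\mathbb R^n$, $t^2=(\log n)/(4n)$ and $\Phi=\{te_1,\dots,te_n\}$. Large multiples of $e_k\otimes e_k$, used as weights, show that $R_n(te_k)\le1/n$.

Let $k$ be uniform on $\{1,\dots,n\}$ and $\varphi=te_k$. The mutual information between $k$ and $\hat r$ is at most $nt^2/2=(\log n)/8$. By Fano's inequality, any rule misidentifies $k$ with probability at least

$$1-\frac18-\frac{\log2}{\log n}\ge\frac12 .$$

Apply this to the rule that picks the point of $\Phi$ nearest to $\tilde\varphi$. When it errs, $\|\tilde\varphi-te_k\|^2\ge t^2/2$. The risk averaged over $k$ is therefore at least $t^2/4$. The same holds for $\varphi=-te_k$, so some $k$ satisfies $\overline{\mathrm{MISE}}(\tilde\varphi;te_k)\ge(\log n)/(16n)$. □

## References

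Abramovich, F., D. De Canditiis, and M. Pensky (2018). Solution of linear ill-posed problems by model selection and aggregation. *Electronic Journal of Statistics 12*. arXiv:1710.10921.

Alberti, G. S., E. De Vito, M. Lassas, L. Ratti, and M. Santacesaria (2021). Learning the optimal Tikhonov regularizer for inverse problems. *Advances in Neural Information Processing Systems 34*, 25205–25216.

Banert, S., C. Brauer, D. Lorenz, and L. Tondji (2025). Why the noise model matters: A performance gap in learned regularization. arXiv:2510.12521.

Cavalier, L., G. Golubev, D. Picard, and A. Tsybakov (2002). Oracle inequalities for inverse problems. *The Annals of Statistics 30*, 843–874.

Cheng, H.-C. and P.-C. Liu (2026). Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246.

Cohen, A., M. Hoffmann, and M. Reiß (2004). Adaptive wavelet Galerkin methods for linear inverse problems. *SIAM Journal on Numerical Analysis 42*, 1479–1501.

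Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics 22*, 238–270.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Applied and Computational Harmonic Analysis 2*, 101–126.

Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika 81*, 425–455.

Florens, J.-P. and S. Sokullu (2024). Optimal weighting for linear inverse problems. *Electronic Journal of Statistics 18*, 775–802.

Grandvalet, Y. (1998). Least absolute shrinkage is equivalent to quadratic penalization. In *ICANN 98*, 201–206. Springer.

Jia, J., J. Peng, and J. Gao (2018). Posterior contraction for empirical Bayesian approach to inverse problems under non-diagonal assumption. arXiv:1810.02221.

Kalifa, J. and S. Mallat (2003). Thresholding estimators for linear inverse problems and deconvolutions. *The Annals of Statistics 31*, 58–109.

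Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics 39*, 2302–2329.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Nussbaum, M. and A. Szkoła (2009). The Chernoff lower bound for symmetric quantum hypothesis testing. *The Annals of Statistics 37*, 1040–1057.

Pensky, M. (2016). Solution of linear ill-posed problems using overcomplete dictionaries. *The Annals of Statistics 44*. arXiv:1408.3386.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
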